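# A Short Convergence Proof for the Split Variational Inequality and Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Ma's strong convergence theorem for a split variational inequality and equilibrium problem in Hilbert space. The proof needs no preliminary boundedness or asymptotic regularity step. As in Ma's proof, a solution is assumed to exist and both step sizes are bounded away from zero. Weak continuity of the transformation and the conditions on successive step sizes are not needed.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\Psi:C\to C$, $A:C\to H$, and $\varrho:C\times C\to\mathbb R$, put

$$\begin{aligned}
\mathrm{VI}(A,\Psi)&=\{u\in C:\langle Au,\Psi(u')-\Psi(u)\rangle\ge0\ \text{ for all }u'\in C\},\\
\mathrm{EP}(\varrho,C)&=\{x\in C:\varrho(x,y)\ge0\ \text{ for all }y\in C\}.
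\end{aligned}$$

**Problem 1.** Find $u\in\mathrm{VI}(A,\Psi)$ with $\Psi(u)\in\mathrm{EP}(\varrho,C)$.

Ma [1, Theorem 9] proved strong convergence of an algorithm for this problem under the monotonicity assumptions recalled in Section 4; see [2] for a related method. That proof shows in turn that the iterates are bounded, that consecutive iterates approach each other, that the residuals vanish, and that weak cluster points are solutions. It uses five quoted lemmas and a maximal monotonicity theorem. Boţ and Meier [3] follow a similar plan for iterations with Tikhonov regularization.

Shorter routes are known for iterations of this type. Maingé's lemma [4] and its descendants [5, 6] avoid the comparison of consecutive iterates, and Aoyama and Toyoda [7] use this approach for general strongly nonexpansive sequences. The device closest to ours is one we recall from work on split feasibility problems, for example [8]. There the residual, divided by the regularization parameter, is absorbed into the error term of Xu's lemma [9]. These methods can be adapted to Ma's algorithm. They still require a bound on the orbit, an analysis of a cross term at weak cluster points, and a lemma on real sequences.

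Our simplification is to keep a negative squared norm in the basic estimate, in place of the cross term. If the desired decrease fails at infinitely many indices, then at those indices the regularized iterates are almost solutions and lie in a ball that misses the solution of least norm. This is impossible, so the decrease holds from some index on, and convergence follows by multiplying inequalities. The same two inequalities give both the estimate and the contradiction. Thus no bound on the orbit, distinction of cases, resolvent calculus, demiclosedness principle, or quoted lemma on sequences is needed. The individual tools are classical; our contribution is this arrangement of them.

## 2. Basic Concepts

Let $\zeta,\varsigma>0$. We call

(i) $\Psi$ *$\zeta$-strongly monotone* if $\langle\Psi(u)-\Psi(u'),u-u'\rangle\ge\zeta\|u-u'\|^2$ for all $u,u'\in C$;

(ii) $A$ *$\varsigma$-inverse strongly $\Psi$-monotone* if $\langle\Psi(u)-\Psi(u'),Au-Au'\rangle\ge\varsigma\|Au-Au'\|^2$ for all $u,u'\in C$.

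When $\Psi$ is the identity in (ii), $A$ is called *$\varsigma$-inverse strongly monotone*. It is then monotone and Lipschitz continuous.

For $f:C\times C\to\mathbb R$ we consider the following conditions, each for all $x,y,w\in C$:

(F1) $f(x,x)=0$;

(F2) $f(x,y)+f(y,x)\le0$;

(F3) $\limsup_{t\downarrow0}f(tw+(1-t)x,y)\le f(x,y)$;

(F4) $f(x,\cdot)$ is convex and lower semicontinuous.

The convergence proof uses only basic Hilbert space facts. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions are weakly lower semicontinuous. The metric projection satisfies

$$\langle a-\mathrm{proj}_Ca,\ \mathrm{proj}_Ca-y\rangle\ge0\qquad(a\in H,\ y\in C).\tag{1}$$

Finally, for $a,b\in H$ and $t\in[0,1]$,

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2.\tag{2}$$

## 3. Useful Lemmas

Both lemmas are standard, and we prove them in full. The first is Minty's argument [10], in the form used for bifunctions in [11].

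**Lemma 2.** *If $f$ satisfies (F1)–(F4), then*
$$\mathrm{EP}(f,C)=\{q\in C:f(y,q)\le0\ \text{ for all }y\in C\}.$$
*In particular, this set is closed and convex.*

*Proof.* The inclusion $\subset$ follows from (F2). Let $q$ belong to the right side, let $y\in C$, and put $y_t=ty+(1-t)q$ for $0<t<1$. Then
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,q)\le tf(y_t,y).$$
Dividing by $t$ and using (F3) gives $f(q,y)\ge0$. The last assertion follows from (F4). □

**Lemma 3.** *Let $B:C\to H$ be $\varsigma$-inverse strongly monotone, $0<\mu\le2\varsigma$, $x\in C$, and $v=\mathrm{proj}_C(x-\mu Bx)$. Then*
$$2\mu\langle By,v-y\rangle\le\|x-y\|^2-\|v-y\|^2\qquad\text{for all }y\in C.$$

*Proof.* Put $d=\mu(Bx-By)$. Since $\mu\le2\varsigma$, we have $\|d\|^2\le2\langle d,x-y\rangle$, that is, $\|x-y-d\|\le\|x-y\|$. By (1),
$$\mu\langle By,v-y\rangle\le\langle x-y-d,\,v-y\rangle-\|v-y\|^2\le\tfrac12\|x-y\|^2-\tfrac12\|v-y\|^2.\qquad\square$$

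## 4. Main Results

We now state the setting and the algorithm of [1], omitting the weak continuity of $\Psi$ assumed there.

**Problem 4.** Solve Problem 1 when

1. $\Psi:C\to C$ is surjective and $\zeta$-strongly monotone;
2. $A:C\to H$ is $\varsigma$-inverse strongly $\Psi$-monotone;
3. $\varrho$ satisfies (F1)–(F4).

The solution set is denoted by $\Upsilon$.

**Algorithm 5** (Ma [1])**.** Take $\alpha_n,\kappa_n\in[0,1]$ and $\mu_n,\varpi_n>0$ for $n\ge0$.

*Step 0.* Choose $u_0\in C$.

*Step 1.* Compute
$$v_n=\mathrm{proj}_C(\Psi(u_n)-\mu_nAu_n).\tag{3}$$

*Step 2.* Take $z_n\in C$ with
$$\varrho(z_n,y)+\frac1{\varpi_n}\langle y-z_n,\ z_n-(1-\alpha_n)v_n\rangle\ge0\qquad\text{for all }y\in C.\tag{4}$$

*Step 3.* Define $u_{n+1}\in C$ by
$$\Psi(u_{n+1})=\kappa_n\Psi(u_n)+(1-\kappa_n)z_n.\tag{5}$$

**Theorem 6.** *In the setting of Problem 4, suppose that $\Upsilon\ne\emptyset$ and*

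(H1) *$\alpha_n\to0$ and $\sum_n(1-\kappa_n)\alpha_n=\infty$;*

(H2) *$\liminf_n\kappa_n>0$;*

(H3) *for some $c>0$, $\varpi_n\ge c$ and $c\le\mu_n\le2\varsigma$ for all $n$.*

*Then any sequence $\{u_n\}$ satisfying (3)–(5) converges strongly to the unique $x^*\in\Upsilon$ that minimizes $\|\Psi(\cdot)\|$ on $\Upsilon$.*

*Proof.* Strong monotonicity gives $\zeta\|u-u'\|\le\|\Psi(u)-\Psi(u')\|$, so $\Psi$ is a bijection of $C$ with Lipschitz inverse. The map $B=A\circ\Psi^{-1}$ is $\varsigma$-inverse strongly monotone, so $g(x,y)=\langle Bx,y-x\rangle$ satisfies (F1)–(F4). By Lemma 2,
$$S:=\Psi(\Upsilon)=\mathrm{EP}(g,C)\cap\mathrm{EP}(\varrho,C)$$
is closed and convex. Let $p$ be its element of least norm, and put
$$x_n=\Psi(u_n),\qquad w_n=(1-\alpha_n)v_n,\qquad a_n=\|x_n-p\|^2.$$
It suffices to prove $a_n\to0$, for then $u_n\to x^*=\Psi^{-1}(p)$.

For every $y\in C$, Lemma 3 gives the first inequality below, and (4) with (F2) gives the second:

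$$2\mu_n\,g(y,v_n)\le\|x_n-y\|^2-\|v_n-y\|^2,\tag{6}$$

$$2\varpi_n\,\varrho(y,z_n)\le2\langle y-z_n,z_n-w_n\rangle=\|w_n-y\|^2-\|z_n-y\|^2-\|w_n-z_n\|^2.\tag{7}$$

*The estimate.* For $y=p$, the left sides of (6) and (7) are nonnegative. Combining these inequalities with (2) and $\|w_n\|^2\le(1-\alpha_n)\|v_n\|^2$, we get

$$\begin{aligned}
\|z_n-p\|^2+\|w_n-z_n\|^2&\le\|w_n-p\|^2\\
&=(1-\alpha_n)\|v_n-p\|^2+\alpha_n\|p\|^2-\alpha_n(1-\alpha_n)\|v_n\|^2\\
&\le(1-\alpha_n)a_n+\alpha_n\|p\|^2-\alpha_n\|w_n\|^2.
\end{aligned}$$

By (5) and (2), $a_{n+1}=\kappa_na_n+(1-\kappa_n)\big(\|z_n-p\|^2-\kappa_n\|x_n-z_n\|^2\big)$. Therefore

$$a_{n+1}\le(1-\gamma_n)a_n+(1-\kappa_n)\big(\alpha_n\|p\|^2-E_n\big),\tag{8}$$

where $\gamma_n=(1-\kappa_n)\alpha_n$ and
$$E_n=\alpha_n\|w_n\|^2+\|w_n-z_n\|^2+\kappa_n\|x_n-z_n\|^2.$$

*The use of minimality.* Fix $\varepsilon>0$. We claim that

$$E_n\ge\alpha_n(\|p\|^2-\varepsilon)\qquad\text{for all large }n.\tag{9}$$

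Suppose that (9) fails along a subsequence. Along it, $\alpha_n>0$, $\|w_n\|^2<\|p\|^2-\varepsilon$, and $E_n\to0$. Passing to a further subsequence, we have $w_n\rightharpoonup q$ with $\|q\|<\|p\|$. By (H1) and (H2),
$$w_n-z_n\to0,\qquad x_n-z_n\to0,\qquad v_n-w_n=\frac{\alpha_n}{1-\alpha_n}\,w_n\to0.$$
Hence $x_n,v_n,z_n$ are bounded along this subsequence and converge weakly to $q$, so $q\in C$. Moreover, for each fixed $y\in C$, the right sides of (6) and (7) tend to zero. Since $\mu_n,\varpi_n\ge c$, weak lower semicontinuity gives $g(y,q)\le0$ and $\varrho(y,q)\le0$. Lemma 2 yields $q\in S$, which contradicts $\|q\|<\|p\|$. This proves (9).

*Conclusion.* By (8) and (9), there is $N$ such that $a_{n+1}-\varepsilon\le(1-\gamma_n)(a_n-\varepsilon)$ for $n\ge N$. Since $\sum_n\gamma_n=\infty$,
$$a_n-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^{n-1}(1-\gamma_k)\longrightarrow0.$$
As $\varepsilon>0$ was arbitrary, $a_n\to0$. □

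**Remark 7** (Theorem 6 contains Ma's theorem)**.** The parameter conditions in [1, Theorem 9] are

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $0<\liminf_n\kappa_n\le\limsup_n\kappa_n<1$;

(C3) $\varpi_n\in(\eta_1,\eta_2)\subset(0,\infty)$, $\mu_n\in(\xi_1,\xi_2)\subset(0,2\varsigma)$, and $\zeta\in(0,2\varsigma)$;

(C4) $\mu_{n+1}-\mu_n\to0$ and $\varpi_{n+1}-\varpi_n\to0$.

Here $\eta_1,\xi_1>0$, as the proof in [1] uses after its formulas (20) and (30). Conditions (C1) and (C2) imply (H1) and (H2), and (C3) implies (H3). We have not used (C4), the bound $\eta_2$, the restriction $\zeta<2\varsigma$, or weak continuity of $\Psi$.

The reading $\eta_1,\xi_1>0$ is forced, since the statement is false otherwise. Take $H=C=\mathbb R$, $\Psi=I$, $u_0=0$, $\kappa_n=1/2$, $\alpha_n=1/(n+2)$, and either

- $Au=u-1$, $\varrho=0$, $\mu_n=\alpha_n$, $\varpi_n=1$, so that $z_n=(1-\alpha_n)\big((1-\alpha_n)u_n+\alpha_n\big)$; or
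- $A=0$, $\varrho(x,y)=(x-1)(y-x)$, $\mu_n=1$, $\varpi_n=\alpha_n$, so that $z_n=\big((1-\alpha_n)u_n+\alpha_n\big)/(1+\alpha_n)$.

In both cases $\Upsilon=\{1\}$, while induction gives $u_n\le1/2$ for all $n$.

**Remark 8** (the iterates exist)**.** The proof above uses only the relations (3)–(5). That Step 2 can always be carried out is a separate, classical fact [11, 12]. For completeness we derive it from Fan's lemma [13], in the following form: if $K_y\subset C$ is weakly compact for each $y\in C$, and $\mathrm{conv}\{y_1,\dots,y_k\}\subset\bigcup_iK_{y_i}$ for every finite family in $C$, then $\bigcap_{y\in C}K_y\ne\emptyset$.

The bifunction $h(x,y)=\varpi_n\varrho(x,y)+\langle x-w_n,y-x\rangle$ satisfies (F1)–(F4) and $h(x,y)+h(y,x)\le-\|x-y\|^2$. The sets $K_y=\{z\in C:h(y,z)+\|y-z\|^2\le0\}$ are closed and convex. They are bounded because $h(y,\cdot)$ has a continuous affine minorant. If $z\in\mathrm{conv}\{y_1,\dots,y_k\}$, then (F1) and (F4) give $h(z,y_i)\ge0$ for some $i$, so $z\in K_{y_i}$. Thus the sets $K_y$ have a common point, and it solves (4) by Lemma 2. Two solutions $z,z'$ coincide, since $0\le h(z,z')+h(z',z)\le-\|z-z'\|^2$.
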